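# Exact Convergence Conditions and Attracting Cycles for Conjugate Gradient Methods with the Weak Wolfe-Powell Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrestarted conjugate gradient methods with descent directions are studied under the weak Wolfe-Powell (WWP) line search, for functions with a Lipschitz gradient and a bounded level set. Consider a continuous nonnegative formula that depends only on the lengths of two successive gradients and their angle, and that equals the FR formula when they are orthogonal. It is globally convergent if and only if it never exceeds the FR formula. The hybrid $\lambda_1\beta^{\rm WYL}+\lambda_2\beta^{\rm FR}$ with $\lambda_1>0$, $\lambda_2\ge0$ is globally convergent if and only if $2\lambda_1+\lambda_2\le1$. For each of the remaining hybrids, including WYL, and for PRP+, there is a coercive polynomial in two variables on which unit WWP steps lead from an open set of starting points to a limit cycle of nonstationary points. For PRP+ and WYL, the condition $g_k^Td_k\le-\varepsilon_k\|g_k\|^2$ for large $k$, with $\varepsilon_k>0$, restores convergence exactly when $\sum\varepsilon_k=\infty$.

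## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth. A conjugate gradient (CG) method for the problem $\min f(x)$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. Write $f_k=f(x_k)$, and let $\theta_k$ be the angle between $g_k$ and $g_{k+1}$. The Fletcher-Reeves (FR) [1], nonnegative Polak-Ribière-Polyak (PRP+) [2, 3], and Wei-Yao-Liu (WYL) [4] formulas are

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm PRP+}=\max\Big\{0,\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}\Big\},\qquad \beta_k^{\rm WYL}=(1-\cos\theta_k)\beta_k^{\rm FR}.$$

G. Yuan [5] introduced the hybrid formula

$$\beta_k^H=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR},\qquad\lambda_1,\lambda_2\ge0, \tag{1.2}$$

in order to weaken the demands on the line search. A standard weak demand is the WWP rule

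$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{1.3}$$

Gilbert and Nocedal [3] proved that PRP+ converges under (1.3) on bounded level sets, provided that the sufficient descent condition holds:

$$r_k:=-\frac{g_k^Td_k}{\|g_k\|^2}\ge\text{constant}>0. \tag{1.4}$$

They suggested that this condition might be essential. Dai et al. [6] showed that descent, $r_k>0$, is enough under the *strong* Wolfe-Powell rule; see also [7]. To our knowledge, the question has remained unsettled for the WWP rule. The WWP theorem in [5] assumes both (1.4) and bounded directions. The experiments there use the WWP rule with $\lambda_1=\lambda_2=1/2$.

Powell [8] gave a counterexample to the unmodified PRP method, which led to the truncation in PRP+. Counterexamples are also known for quasi-Newton methods [9–11], some with polynomial objectives. Lucambio Pérez and Prudente [12] recently showed that FR can fail under WWP steps and descent in vector optimization. In the scalar case FR converges under these conditions [13, 14].

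We prove the following, always for descent directions and bounded level sets.

1. Among the nonnegative two-gradient formulas of Section 2 that equal FR at orthogonal gradients, the bound $\beta_k\le\beta_k^{\rm FR}$ is necessary as well as sufficient for WWP convergence. Thus (1.4) cannot be dropped from the Gilbert-Nocedal theorem.
2. PRP+, and (1.2) with $\lambda_1>0$ and $2\lambda_1+\lambda_2>1$, fail on a polynomial in two variables, with $\alpha_k\equiv1$, from an open set of starting points. This covers the weights tested in [5].
3. For PRP+, and for (1.2) with $\lambda_2<1<2\lambda_1+\lambda_2$, the sharp replacement for (1.4) is $\sum r_k=\infty$.

The idea of prescribing a cycle and interpolating the objective comes from [8–10]. To make the cycle attract, we treat the Hessians at its vertices as periodic output feedback, an idea from control theory [15].

Section 2 defines the methods. Section 3 contains the convergence theorems, Section 4 the counterexamples, and Section 5 the conclusions.

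## 2. Algorithm

A *two-gradient formula* is a rule

$$\beta_k=B(\|g_k\|,\|g_{k+1}\|,\cos\theta_k), \tag{2.1}$$

where $B:(0,\infty)^2\times[-1,1]\to[0,\infty)$ is continuous and, for some constant $\lambda>0$,

$$B(a,b,0)=\lambda b^2/a^2. \tag{2.2}$$

We call the formula *conjugate* if $\lambda=1$. It then reproduces linear CG on strictly convex quadratics with exact line searches. FR, PRP+, and WYL are conjugate. For (1.2), $\lambda=\lambda_1+\lambda_2$.

**Algorithm 2.1.**

*Step 1.* Given $x_0$ and $0<\delta<\sigma<1$, put $d_0=-g_0$ and $k=0$.

*Step 2.* Find $\alpha_k>0$ satisfying (1.3), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Form $d_{k+1}$ from (1.1) and (2.1), increase $k$ by one, and return to Step 2.

The algorithm stops if a gradient vanishes. A *descent run* is an infinite run with $g_k^Td_k<0$ for all $k$. The constants $\delta,\sigma$ are arbitrary but fixed throughout.

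## 3. The Global Convergence

**Assumption 3.1.** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is $L$-Lipschitz on an open convex set containing $\Omega$.

A formula is *WWP-convergent* if, in every dimension, every descent run under Assumption 3.1 satisfies

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.1}$$

Every such run satisfies the Zoutendijk condition [16], $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$. If (3.1) fails, there are constants such that

$$0<\gamma\le\|g_k\|\le\Gamma\quad\text{for all }k. \tag{3.2}$$

The first theorem is known (see [13, 14]). We include its short proof.

**Theorem 3.2.** *A formula with $0\le\beta_k\le\beta_k^{\rm FR}$ is WWP-convergent.*

*Proof.* Suppose (3.2) holds, and put $t_k=\|d_k\|^2/\|g_k\|^4$. Squaring $d_k+g_k=\beta_{k-1}d_{k-1}$ gives

$$t_k\le t_{k-1}+\frac{2r_k-1}{\|g_k\|^2}\le t_{k-1}+\frac{r_k^2}{\gamma^2}.$$

Hence $t_k(1-r_k^2/(\gamma^2t_k))\le t_{k-1}$. The Zoutendijk condition reads $\sum r_k^2/t_k<\infty$, so $t_k$ is bounded and $r_k\to0$. Then $t_k\le t_{k-1}-1/(2\Gamma^2)$ for all large $k$, which is impossible. □

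The next theorem applies to PRP+ and to (1.2) with $\lambda_2<1$. Its proof begins with a version of the path-length argument of [3].

**Theorem 3.3.** *Let $B(a,a,1)<1$ for all $a>0$, and let Assumption 3.1 hold. Every descent run with $\sum r_k=\infty$ satisfies (3.1).*

*Proof.* Suppose (3.2) holds. Put $s_k=\alpha_kd_k$, $u_k=d_k/\|d_k\|$, and $D=\operatorname{diam}\Omega$. By continuity there are $b\ge1$, $\vartheta\in(0,1)$, and $\eta>0$ such that $\beta_k\le b$ always, and $\beta_k\le\vartheta$ when $\|s_k\|\le\eta$. Fix an integer $T$ with $b^{2D/\eta}\vartheta^{T-2D/\eta}\le1/2$.

Since $\beta_j\ge0$, we have $\|u_{j+1}-u_j\|\le2\Gamma/\|d_{j+1}\|$. Suppose $\|d_j\|\ge4\Gamma T$ for all $k\le j\le k+T$. Then $u_j^Tu_k\ge1/2$ for these $j$, so $\sum_{j=k}^{k+T-1}\|s_j\|\le2D$. At most $2D/\eta$ of these steps are longer than $\eta$, and therefore

$$\|d_{k+T}\|\le\tfrac12\|d_k\|+\Gamma Tb^T.$$

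If instead one of these directions is shorter than $4\Gamma T$, then $\|d_{k+T}\|\le5\Gamma Tb^T$. Thus $d_k$ is bounded, and the Zoutendijk condition gives $g_k^Td_k\to0$.

For large $k$ we now have $\beta_kg_{k+1}^Td_k=\|g_{k+1}\|^2+g_{k+1}^Td_{k+1}\ge\gamma^2/2$. Consequently

$$L\alpha_k\|d_k\|^2\ge(g_{k+1}-g_k)^Td_k\ge\frac{\gamma^2}{2b},$$

so $\alpha_k$ is bounded away from zero. The first inequality in (1.3) gives $\sum|g_k^Td_k|<\infty$, contradicting $\sum r_k=\infty$. □

## 4. The Counterexamples

The last proof shows how such a method can fail. The steps must stay long while the directions become tangent to a level set. We construct closed polygons with this property.

### 4.1. The Starting Steps

**Lemma 4.1.** *Fix a two-gradient formula, nonzero orthogonal vectors $\bar g,\bar d$, and a finite set $V$ containing $\bar x$. For all $(x_0,g_0,d_0)$ near $(\bar x,\bar g,\bar d)$ there are triples $(x_i,g_i,d_i)$, $i=-3,-2,-1$, depending continuously on $(x_0,g_0,d_0)$, with the following properties. They obey the CG recurrence with unit steps,*

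$$d_{-3}=-g_{-3},\qquad g_i^Td_i<0\le g_{i+1}^Td_i,$$

*and the three new points are distinct and lie outside $V\cup\{x_0\}$.*

*Proof.* Consider a triple $(x,g,d)$ with $g,d$ independent and $g^T(g+d)\ge0$. Let $\nu$ be the unit vector in their span with $\nu\perp g$ and $\nu^Td>0$. For $\gamma>0$ define

$$g^-=-\gamma\nu,\qquad d^-=\frac{\gamma^2(g+d)}{\lambda\|g\|^2},\qquad x^-=x-d^-.$$

By (2.2), this triple is a predecessor of $(x,g,d)$, and $(g^-)^Td^-<0\le g^Td^-$. With $\gamma_*=\lambda\|g\|^2/\nu^Td$,

$$(g^-)^T(g^-+d^-)=\gamma^2(1-\gamma/\gamma_*).$$

If $g^T(g+d)>0$, then $g^-,d^-$ are independent. If $g^T(g+d)=0$ and $\gamma=\gamma_*$, then $d^-=-g^-$.

Apply this operation once with a small fixed $\gamma$, and then twice with the current value of $\gamma_*$. At the base triple, the lengths of $d_{-1},d_{-2},d_{-3}$ have exact orders $\gamma^2,\gamma^{-1},\gamma$. The assertion about the points follows for small $\gamma$, and it persists nearby. □

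### 4.2. The Failure for General Formulas

We use Whitney's extension theorem in the following form [17, Chapter VI]. Suppose bounded data $(x_i,t_i,g_i)$ satisfy, for all $i,j$,

$$\|g_i-g_j\|\le C\|x_i-x_j\|,\qquad |t_j-t_i-g_i^T(x_j-x_i)|\le C\|x_i-x_j\|^2. \tag{4.1}$$

Then a function with a globally Lipschitz gradient has value $t_i$ and gradient $g_i$ at each $x_i$.

**Theorem 4.2.** *Suppose that, for a two-gradient formula, the product $P=B(a,b,c)B(b,a,c')$ takes both a value $\le1$ and a value $>1$ on $(0,\infty)^2\times(-1,1)^2$. Let $\varepsilon_k>0$ be summable. Then there are a coercive function on $\mathbb R^3$ with Lipschitz gradient and a descent run with bounded directions such that $\inf\|g_k\|>0$ and $r_k\ge\varepsilon_k$ for all large $k$.*

*Proof.* **(a) A closed polygon.** On a segment joining the two parameter values, choose a subsegment along which $P>1$, except at one endpoint where $P=1$. For a parameter with $P>1$, let $a_k$ alternate between $a,b$ and let $c_k$ alternate between $c,c'$. Put

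$$\beta_k=B(a_k,a_{k+1},c_k),\qquad \bar D_k=\sum_{j>k}\frac{a_j^2}{(\beta_k\cdots\beta_{j-1})^2},\qquad \psi_k=\arctan\frac{a_{k+1}}{\sqrt{\bar D_{k+1}}}.$$

These sequences have period two, and $\beta_k^2\bar D_k=\bar D_{k+1}+a_{k+1}^2$. As the parameter approaches the endpoint, $\bar D_k\to\infty$ and $\psi_k\to0$. After shortening the subsegment, we may assume that $\gamma_k=c_k/\cos\psi_k$ lies in $(-1,1)$.

Fix orthonormal $u_0,n_0\in\mathbb R^3$. For $k=0,1$ put

$$b_k=u_k\times n_k,\qquad e_k=\gamma_kn_k\pm\sqrt{1-\gamma_k^2}\,b_k,$$

$$u_{k+1}=\cos\psi_k\,u_k-\sin\psi_k\,e_k,\qquad n_{k+1}=\sin\psi_k\,u_k+\cos\psi_k\,e_k.$$

Let $U$ be the orthogonal map of determinant $-1$ that takes $(u_0,n_0)$ to $(u_2,n_2)$. Extend the sequences by $u_{k+2}=Uu_k$, $n_{k+2}=Un_k$, and $b_k=u_k\times n_k$. Then $n_k^Tn_{k+1}=c_k$, and the vectors $\bar g_k=a_kn_k$, $\bar d_k=\sqrt{\bar D_k}\,u_k$ satisfy

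$$\bar d_{k+1}=-\bar g_{k+1}+\beta_k\bar d_k,\qquad \bar g_k^T\bar d_k=0<\bar g_{k+1}^T\bar d_k.$$

The eigenvalues of $U$ are $-1,e^{\pm i\Theta}$ with $\Theta\in[0,\pi]$. If $\Theta=0$, then $U$ is symmetric, so $u_0^Tn_2=n_0^Tu_2$. Changing the sign in $e_1$ changes only the right side of this equation, because $u_0^Tb_1=0\ne n_0^Tb_1$. So at a given parameter we can choose the signs to make $\Theta>0$.

Keep these signs and move toward the endpoint. Then $Uu_0\to u_0$, so $\Theta\to0$. By continuity, some parameter gives $\Theta=2\pi/N$ with $N\ge4$ even. Fix it. Now $U^N=I$ and $U-I$ is invertible.

For positive steplengths $\bar\alpha_k$ of period two, define

$$\bar x_k=(U-I)^{-1}(\bar\alpha_k\bar d_k+\bar\alpha_{k+1}\bar d_{k+1}).$$

Then $\bar x_{k+1}=\bar x_k+\bar\alpha_k\bar d_k$ and $\bar x_{k+2}=U\bar x_k$. All the barred sequences have period $m=2N$.

The $m$ vertices are distinct for generic $(\bar\alpha_0,\bar\alpha_1)$, since no difference of two vertices vanishes identically in these variables. To see this, note that $U^j$, for $0<j<N$, fixes only vectors on the axis of $U$, and that two consecutive directions cannot both lie on this axis. This settles vertices of equal parity. An identity $\bar x_1=U^j\bar x_0$ would give $U^j\bar d_1=\bar d_1$ and $U^{j-1}\bar d_0=\bar d_0$. This forces $j\in\{0,1\}$, which is impossible because the edges are nonzero.

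**(b) Descent directions.** Choose $\max|\gamma_k|<\bar\gamma<1$ and $1<\kappa<\min\{P,1/\bar\gamma\}$. Take a summable positive sequence $\varepsilon_k'$ with $\varepsilon_k'/\varepsilon_k\to\infty$. For small $\mu>0$ put

$$\rho_k=\mu\sum_{j\ge0}\kappa^{-|k-j|}\varepsilon'_j.$$

Then $\sum\rho_k=O(\mu)$, $\kappa^{-1}\le\rho_{k+1}/\rho_k\le\kappa$, and $\rho_k/\varepsilon_k\to\infty$. The constants below are independent of $k$ and $\mu$. Since $\kappa<P$,

$$D_k:=\sum_{j>k}\frac{a_j^2-2\rho_j}{(\beta_k\cdots\beta_{j-1})^2}=\bar D_k+O(\rho_k).$$

We construct vectors with $\|g_k\|=a_k$, $\|d_k\|^2=D_k$, and $g_k^Td_k=-\rho_k$. Let $F_k$ be the positively oriented orthonormal frame obtained from $(g_k,d_k)$ by the Gram-Schmidt process. Define $\bar F_k$ similarly, and start with $F_0=\bar F_0$. Determine $g_{k+1}$ by

$$\|g_{k+1}\|=a_{k+1},\qquad g_{k+1}^Tg_k=a_ka_{k+1}c_k,\qquad g_{k+1}^Td_k=\frac{a_{k+1}^2-\rho_{k+1}}{\beta_k}, \tag{4.2}$$

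giving its third coordinate in $F_k$ the same sign as on the polygon. That coordinate is nonzero on the polygon, since $|\gamma_k|<1$. Hence the solution exists and depends smoothly on the data.

The formula gives exactly $\beta_k$ for these gradients. The vector $d_{k+1}=-g_{k+1}+\beta_kd_k$ has the required length and inner product with $g_{k+1}$. Moreover, $F_k^{-1}F_{k+1}=\bar F_k^{-1}\bar F_{k+1}+O(\rho_k)$. Multiplying these orthogonal matrices gives

$$(g_k,d_k)=(\bar g_k,\bar d_k)+O(\mu),\qquad (g_{k+m},d_{k+m})=(g_k,d_k)+O(\rho_k). \tag{4.3}$$

**(c) Points and values.** Put $t_k=2\max\{\bar\alpha_0,\bar\alpha_1\}\sum_{j\ge k}\rho_j$. Let $x_0=\bar x_0$, and let $\alpha_k=\bar\alpha_k$ for $k<m-1$. For $k=0,1,\ldots$, choose $\alpha_{k+m-1}$ so that

$$g_k^T\Delta_k=t_{k+m}-t_k,\qquad\text{where }\Delta_k=x_{k+m}-x_k. \tag{4.4}$$

This is possible because $g_k^Td_{k+m-1}$ is bounded away from zero. Initially $\Delta_0=O(\mu)$ and $\alpha_{m-1}=\bar\alpha_{m-1}+O(\mu)$. Afterwards,

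$$\Delta_{k+1}=\Delta_k+\alpha_k(d_{k+m}-d_k)+(\alpha_{k+m}-\alpha_k)d_{k+m}.$$

As long as $\alpha_k\in[\bar\alpha_k/2,2\bar\alpha_k]$, this gives $\Delta_{k+1}=\Pi_k\Delta_k+O(\rho_k)$, where $\Pi_k$ projects onto $g_{k+1}^\perp$ along $d_{k+m}$.

The corresponding projection for the polygon annihilates $u_k$. It sends $b_k$ to a vector in $\operatorname{span}(u_{k+1},b_{k+1})$ whose $b_{k+1}$-coordinate is $b_k^Tb_{k+1}=\pm\gamma_k$. So long products of these projections decay at rate at most $\max|\gamma_k|$. By (4.3), for small $\mu$ every product of $j$ consecutive $\Pi_k$ has norm $O(\bar\gamma^j)$. Since $\kappa\bar\gamma<1$,

$$\|\Delta_k\|+|\alpha_{k+m}-\alpha_k|=O(\rho_k). \tag{4.5}$$

Summing gives $\alpha_k=\bar\alpha_k+O(\mu)$ and $x_k=\bar x_k+O(\mu)$. By induction, the restriction on $\alpha_k$ holds forever. Thus $t_k-t_{k+1}\ge\alpha_k\rho_k$ and $g_{k+1}^Td_k>0$, which imply (1.3) for the values $f_k=t_k$.

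**(d) The function.** Let $k<l$ be congruent modulo $m$. Summing (4.3)–(4.5) along their residue class gives

$$\|g_l-g_k\|=O(t_k-t_l),\qquad t_l-t_k-g_k^T(x_l-x_k)=O\big((t_k-t_l)^2\big).$$

Since $t_k=O(\mu)$, the second estimate also gives $t_k-t_l=O(\|x_l-x_k\|)$. Hence (4.1) holds within each residue class. Different classes are a positive distance apart, so it holds for all pairs.

Prepend the three steps of Lemma 4.1, with $V$ the set of vertices, and assign values large enough for (1.3). These isolated points preserve (4.1) with a larger constant. Extend the data by Whitney's theorem, and use a smooth cutoff to make the function equal $\|x\|^2$ outside a large ball. Finally, $\rho_k/\varepsilon_{k+3}\to\infty$, so the bound on $r_k$ holds after renumbering. □

*Remark 4.3.* The conclusion also holds for the nonnegative Hestenes-Stiefel formula treated in [3], namely $\max\{0,g_{k+1}^Ty_k/d_k^Ty_k\}$ with $y_k=g_{k+1}-g_k$. In (a), take $a_k=1$, $c_k=0$, and $\beta_k=\beta$, with $\beta\downarrow1$ as the parameter. In (4.2), prescribe $g_{k+1}^Tg_k=\rho_{k+1}-\beta\rho_k$ instead. The formula then equals $\beta$, and all estimates are unchanged. In place of Lemma 4.1, use one long step along $d_{-1}=-g_{-1}=\rho_0(g_0+d_0)/(D_0-\rho_0)$. It produces $d_0$ because $d_0^T(g_0-g_{-1})=0$.

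### 4.3. An Attracting Cycle with Unit Steps

**Theorem 4.4.** *Consider PRP+, or (1.2) with $\lambda_1>0$ and $2\lambda_1+\lambda_2>1$. There are a coercive polynomial $f$ on $\mathbb R^2$ and a nonempty open set $X$ with the following property. For every $x_0\in X$, the choice $\alpha_k\equiv1$ satisfies (1.3) and gives a descent run with bounded directions. The iterates approach a finite cycle of points at which $\nabla f\ne0$.*

*Proof.* **(a) Zigzag polygons.** These formulas have the form $\beta_k=\hat B(\rho_k,\theta_k)$, where now $\rho_k=\|g_{k+1}\|/\|g_k\|$. They are smooth at obtuse angles. Since $\hat B(1,\pi)>1$, there is $\psi\in(0,\pi/2)$ with

$$\beta:=\hat B(1,\pi-\psi)=1/\cos\psi.$$

Put $c=\cos(\psi/2)$ and $s=\sin(\psi/2)$. At $(1,\pi-\psi)$ define

$$A=\frac{\partial\log\hat B}{\partial\log\rho},\qquad C=\frac{\partial\log\hat B}{\partial\theta},\qquad E=\frac{Cs}{c}.$$

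For (1.2), $A=2$ and $E=\lambda_1(1-\cos\psi)/\beta$. For PRP+, $A=\beta=(1+\sqrt5)/2$ and $E=\beta^{-3}$. In both cases,

$$0<E<1<A,\qquad A+E\ne2,\qquad A(\beta+1)>2\beta. \tag{4.6}$$

Given lengths $a_k$ and acute angles $\psi_k$ of period two, define orthonormal frames of the plane by

$$u_k=\cos\psi_k\,u_{k+1}+\sin\psi_k\,n_{k+1},\qquad n_k=\sin\psi_k\,u_{k+1}-\cos\psi_k\,n_{k+1}.$$

Put $\bar g_k=a_kn_k$ and $\bar d_k=a_k\cot\psi_{k-1}\,u_k$. Then $\bar g_k^T\bar d_k=0<\bar g_{k+1}^T\bar d_k$. The CG recurrence holds precisely when

$$\hat B(\rho_k,\pi-\psi_k)=\rho_k\frac{\tan\psi_{k-1}}{\sin\psi_k},\qquad k=0,1.$$

Write $a_0=1$, $a_1=e^\ell$, $\psi_0=\chi+\omega/2$, and $\psi_1=\chi-\omega/2$. The two equations hold at $(\ell,\chi,\omega)=(0,\psi,0)$. After taking logarithms, their Jacobian in $(\ell,\chi)$ has rows $(\pm(A-1),-C-\tan\psi)$, so it is nonsingular. They therefore have a solution depending continuously on small $\omega$.

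Two steps rotate the frames through an angle of size $|\omega|$. For $\omega=2\pi/N$, the points $\bar x_{k+1}=\bar x_k+\bar d_k$ thus form a closed polygon with $2N$ vertices. The even and odd vertices form concentric regular $N$-gons. These are disjoint, because $0<\|\bar x_1-\bar x_0\|<\|\bar x_2-\bar x_0\|$.

At $\bar x_k$ we prescribe the value $0$, the gradient $\bar g_k$, and a Hessian $H_k$. We design the Hessians at $\omega=0$ and then perturb $\omega$.

**(b) The linearized iteration.** At vertex $k$ use the orthonormal basis $cu_k+sn_k$, $su_k-cn_k$. In this basis $u_k,n_k$ have coordinates $u=(c,s)^T$, $n=(s,-c)^T$. For $\omega=0$, the change to the next basis is $R=\operatorname{diag}(1,-1)$. In that next basis, $\beta\bar d_k$ has coordinates

$$w=Ru/\sin\psi=\big(1/(2s),\,-1/(2c)\big)^T.$$

Let $e_k,v_k,h_k=H_ke_k$ be the first variations of $x_k,d_k,g_k$. The variations of $\log\rho_k$ and $\theta_k$ are $n^T(h_{k+1}-h_k)$ and $-u^T(h_{k+1}+h_k)$. Define

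$$\Lambda(z)=A(z-1)n-C(z+1)u,\qquad Q(z)=zI-w\Lambda(z)^T=:Q_1z+Q_0.$$

The linearization of (1.1) with unit steps is

$$e_{k+1}=R(e_k+v_k),\qquad v_{k+1}=\beta Rv_k-Q_1h_{k+1}-Q_0h_k. \tag{4.7}$$

With $S$ the forward shift, this is equivalent to $P(S)e+Q(S)h=0$, where

$$P(z)=\operatorname{diag}\big((z-1)(z-\beta),\,-(z+1)(z+\beta)\big).$$

In the state $(e_k,v_k+Q_1h_k)\in\mathbb R^4$, equation (4.7) is a time-invariant linear system with input $h_k$. Its eigenvalues are $\pm1,\pm\beta$, and its transfer matrix from $h$ to $e$ is $-P(z)^{-1}Q(z)$.

**(c) A decaying solution with descent.** For a vector $h=(h^{(1)},h^{(2)})^T$ and small $\epsilon>0$, put

$$q=1-\epsilon,\qquad h^*=\epsilon h,\qquad e^*=-P(q)^{-1}Q(q)h^*,\qquad v^*=(qR-I)e^*.$$

Then $q^k(e^*,v^*,h^*)$ solves (4.7). The first variations of $f_k-f_{k+1}$ and $-g_k^Td_k$ are $n^T(e_k-e_{k+1})$ and $-\cot\psi\,u^Th_k-n^Tv_k$. Along this solution they equal $\epsilon q^k(J_1+O(\epsilon))$ and $\epsilon q^k(J_1-J_2+O(\epsilon))$, where

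$$J_1=-\frac{sh^{(1)}+Cu^Th}{\beta-1},\qquad J_2=\frac{ch^{(2)}+(c/s-C)u^Th}{\beta+1}.$$

These linear forms are independent. Indeed, $J_1=J_2=0$ implies $(2+C(c/s-s/c))u^Th=0$, and $c>s$ then gives $u^Th=0$ and $h=0$.

Fix $h$ with $0<J_2<J_1$ and $\Lambda(0)^Th\ne0$. For small $\epsilon$, the two quantities

$$-g_k^Td_k\qquad\text{and}\qquad f_k-f_{k+1}+g_k^Td_k \tag{4.8}$$

have positive first variations along this solution. Also $e^*\to(J_1/s,0)^T$ as $\epsilon\to0$, so $n^Te^*>0$.

Choose a symmetric $H=O(\epsilon)$ with $He^*=h^*$, and a unit vector $\nu\perp e^*$ tending to $(0,1)^T$. We shall take

$$H_k=H+t_k\nu\nu^T.$$

The solution just constructed remains a solution for every choice of the scalars $t_k$.

**(d) Removing the other solutions.** Factor the state space by the line spanned by the state of this solution. What remains is a three-dimensional system with scalar output $y_k=\nu^Te_k$ and scalar input $t_ky_k$. We verify three properties for small $\epsilon$.

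*The system is observable.* If $y_k\equiv0$, then $e_k=\xi_ke^*$, $h_k=\xi_kh^*$, and $W(S)\xi=0$, where

$$W(z)=P(z)e^*+Q(z)h^*=(z-q)(zw_1+w_0).$$

Here $w_1=Re^*$ and $-qw_0=\beta Re^*-(\Lambda(0)^Th^*)w$. These vectors are independent, since $w$ is parallel to $Ru$, $n^Te^*\ne0$, and $\Lambda(0)^Th^*\ne0$. Hence $\xi_{k+1}=q\xi_k$, so the state is zero in the quotient.

*The system is controllable.* By continuity it suffices to check the limit $\epsilon=0$. There $H=0$, $\nu=(0,1)^T$, and the quotient removes the eigenvalue $1$. We have

$$Q(z)\nu=\Big(\frac{cA(z-1)+sC(z+1)}{2s},\ p(z)\Big)^T,\qquad p(z)=z-\frac{A(z-1)+E(z+1)}2.$$

The first component is positive at $\beta$. By (4.6), $p(-1)>0$ and $p(-\beta)>0$. Thus $P(z)^{-1}Q(z)\nu$ has poles at all three remaining simple eigenvalues $\beta,-1,-\beta$. This proves controllability.

*The numerator $b_2z^2+b_1z+b_0$ of its transfer function satisfies $b_0b_2\ne0$.* This numerator, taken over the cubic characteristic polynomial, tends to $(z-\beta)p(z)$. Hence $b_2\to1-(A+E)/2$ and $b_0\to-\beta(A-E)/2$. Both limits are nonzero by (4.6).

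Fix such an $\epsilon$. In controller canonical form, the state is $(\xi_k,\xi_{k+1},\xi_{k+2})$, the input is added to $\xi_{k+3}$, and

$$y_k=b_0\xi_k+b_1\xi_{k+1}+b_2\xi_{k+2}.$$

Whenever $y_k\ne0$, the choice of $t_k$ gives $\xi_{k+3}$ any desired value.

Any nonzero state can now be sent to zero. Use $t_k=0$ until the output is nonzero, which happens by observability, and call that time $0$. Prescribe $\xi_6=\xi_7=\xi_8=0$. Since $b_0b_2\ne0$, each of $y_1,\ldots,y_5$ is a nonconstant affine function of $(\xi_3,\xi_4,\xi_5)$. Choose these three numbers so that none of the five outputs vanishes. Suitable $t_0,\ldots,t_5$ then realize the prescribed sequence.

Apply this procedure successively to the current images of three basis vectors. Add a step if necessary to obtain an even total length $M$. The resulting $M$-step map is zero on the quotient. On $\mathbb R^4$ its eigenvalues are therefore $q^M,0,0,0$. Extend $H_k$ with period $M$.

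**(e) The nonlinear iteration.** Let $N$ be a large multiple of $M$. Use the same matrices $H_k$, in the moving bases, on the polygon with $\omega=2\pi/N$. By continuity, the linearized $M$-step map has a simple eigenvalue in $(0,1)$ that exceeds the moduli of the others. The first variations of (4.8) along the corresponding solution remain positive.

Let $f$ be any smooth function with the prescribed values, gradients, and Hessians. Let $\Psi$ be its $2N$-step map on pairs $(x,d)$, with fixed point $\bar Z=(\bar x_0,\bar d_0)$. Its derivative at $\bar Z$ has a simple dominant eigenvalue $\tau\in(0,1)$, with eigenvector $Z^*$ given by the solution above. On the complementary invariant subspace $Y$, choose a norm in which the derivative has norm less than $\tau$. Consider the open cone

$$K=\{\bar Z+\xi Z^*+y:\ 0<\xi<\xi_0,\ y\in Y,\ \|y\|<\eta\xi\}.$$

For $0\le k<2N$, the quantities (4.8) are smooth functions of the initial pair. They vanish at $\bar Z$ and have positive derivatives along $Z^*$. They are therefore positive on $K$ if first $\eta$, and then $\xi_0$, is small enough.

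The nonlinear remainder of $\Psi$ is $O(\xi^2)$. After reducing $\xi_0$, we obtain $\Psi(K)\subset K$, geometric convergence to $\bar Z$, and $g_{k+1}^Td_k>0$ at every step. Thus every orbit starting in $K$ has descent directions, satisfies (1.3) with unit steps, and approaches the polygon. The number $\xi_0$ depends only on the prescribed data and on a $C^3$ bound for $f$ near the vertices.

**(f) The polynomial.** Let $F$ be a polynomial interpolating the prescribed values, gradients, and Hessians. For small $\xi\ge0$ write $(x^\xi,d^\xi)=\bar Z+\xi Z^*$. Apply Lemma 4.1 to $(x^\xi,\nabla F(x^\xi),d^\xi)$, with $V$ the set of vertices. At the three new points $p_1,p_2,p_3$, prescribe the gradients from the lemma and values that make (4.8) positive on the three starting steps. Set

$$f(x)=F(x)+\|x-x^\xi\|^2\prod_{j=0}^{2N-1}\|x-\bar x_j\|^4\,\Big(G(x)+(1+\|x\|^2)^\kappa\prod_{i=1}^3\|x-p_i\|^2\Big).$$

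Here $G=\sum_il_i(x)\prod_{j\ne i}\|x-p_j\|^2$, with affine functions $l_i$ chosen to give the prescribed data at $p_i$. A sufficiently large fixed integer $\kappa$ makes $f$ coercive.

The added term changes neither the data at the vertices nor the value and gradient at $x^\xi$. The coefficients of $f$ stay bounded as $\xi\to0$. Hence $\xi_0$ can be chosen independently of $\xi$, and we fix a small $\xi\in(0,\xi_0)$.

The run from the first starting point begins with the negative gradient, satisfies descent and (1.3) strictly for three steps, and enters the open set $K$. The same holds for all nearby starting points. □

Two variables is the smallest possible number, since in one variable the Zoutendijk condition gives $g_k\to0$. Combining the theorems gives the results announced in Section 1.

**Corollary 4.5.**

*(i) A conjugate two-gradient formula is WWP-convergent if and only if $B(a,b,c)\le b^2/a^2$ everywhere.*

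*(ii) For $\lambda_1>0$ and $\lambda_2\ge0$, the hybrid (1.2) is WWP-convergent if and only if $2\lambda_1+\lambda_2\le1$.*

*(iii) Consider PRP+, or (1.2) with $\lambda_2<1<2\lambda_1+\lambda_2$, and let $\varepsilon_k>0$. The condition "$r_k\ge\varepsilon_k$ for all large $k$" guarantees (3.1) for all descent runs under Assumption 3.1 if and only if $\sum\varepsilon_k=\infty$.*

*Proof.* Sufficiency follows from Theorems 3.2 and 3.3.

Suppose a conjugate formula exceeds FR at $(a,b,c)$. By continuity we may take $|c|<1$. Then $B(a,b,c)B(b,a,0)>1$, while $B(a,b,0)B(b,a,0)=1$. Theorem 4.2 gives necessity in (i), and in (iii) for PRP+.

For (1.2) with $\lambda_2<1<2\lambda_1+\lambda_2$, the product $B(1,1,c)^2$ takes values on both sides of $1$, so Theorem 4.2 applies again. Necessity in (ii) is Theorem 4.4. □

## 5. Conclusions

Under the WWP rule and descent alone, the FR bound is the exact convergence condition for nonnegative conjugate two-gradient formulas, and for the FR-WYL hybrids with $\lambda_1>0$. The automatic restart of PRP+ and WYL after a short step does not protect them, because a failing run takes only long steps.

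These results do not contradict the WWP theorems in [3, 5], which assume (1.4). For PRP+ and WYL, they show that this assumption can be weakened to $\sum r_k=\infty$, and that no summable lower bound on $r_k$ suffices.

Theorem 4.4 applies to every implementation that tries the unit step first, accepts it when (1.3) holds, and restarts only on loss of descent. A stopping test based on a small change in $f$ would then report success at a nonstationary point. The polynomial may have high degree, and we do not claim that the failure survives perturbations of its coefficients. Finding examples of low degree, and deciding what happens for generic objectives, are left for further research.
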